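\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\naf}{\ensuremath{\mathtt{not}\,}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\RR}{\mathit{RR}}
\newcommand{\head}{\mathit{head}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\nega}{\mathit{neg}}
\newcommand{\id}{\mathit{id}}
\newcommand{\pend}{\mathit{pend}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\nec}{\mathit{nec}}
\newcommand{\att}{\mathit{att}}
\newcommand{\can}{\mathit{can}}
\newcommand{\refi}{\mathtt{refine}}

\begin{document}
\title{Strong Equivalence under Rule Refinement for Normal Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rule Refinement for Normal Logic Programs}
\institute{}
\maketitle

\begin{abstract}
Rule refinement updates a logic program by adding literals to the bodies of its
rules, much as an argumentation framework is expanded by new attacks. Buraglio,
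Dvo\v{r}\'ak and Woltran characterized the resulting notions of strong
equivalence for programs without positive body atoms, and left the case of normal
programs open. We settle this case for both of their update operators, for finite
propositional programs under stable semantics. When rules are matched by their
heads, we give a semantic characterization for all normal programs, and a kernel
of minimum size for programs with at most one rule per head. When rules are
matched by identifiers, we give a syntactic characterization that also covers
disjunctive programs. The two syntactic characterizations carry over to
argumentation frameworks with necessary support. Deciding equivalence takes
logarithmic space for identifiers. For heads it is NL-complete with one rule per
head, and coNP-complete once the operator is extended to two or more.

\keywords{Strong Equivalence \and Logic Programming \and Abstract Argumentation.}
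\end{abstract}

\section{Introduction}

In a nonmonotonic formalism, two knowledge bases with the same solutions may
react differently to new information. Safe replacement therefore calls for
\emph{strong equivalence}, that is, agreement after every common update. This
relation has been characterized for logic programs (LPs) under the stable model
semantics~\cite{LPV01,Turner03} and for abstract argumentation frameworks
(AFs)~\cite{OW11}. Although the two formalisms are closely related in a static
setting~\cite{CSAD15,Dung95}, their usual updates are not. Adding rules gives an
atom more ways to be derived, whereas adding attacks gives an argument more ways
to be defeated.

Buraglio, Dvo\v{r}\'ak and Woltran~\cite{BDW26} reconciled the two views by
\emph{rule refinement}, an update that merges the body of an incoming rule into
the body of a matching old rule. Rules are matched either by their heads or by
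identifiers. For \emph{atomic} programs, in which all body literals are negative,
they characterized strong equivalence under these updates (assuming at most one
rule per head in the first case) and showed that it agrees with strong
equivalence of AFs and of well-formed claim-augmented AFs. They left open a
characterization for all normal programs, and suggested that its argumentative
counterpart would involve a notion of support.

Positive body atoms bring new redundancies, and they cannot be removed by
unfolding, as the following scenario shows.

\begin{example}\label{ex:intro}
A parcel is cleared ($c$) unless it is flagged ($f$). It is delivered ($d$) if it
is cleared and not flagged. Three clerks write this down as
\begin{align*}
P_1&=\{c\gets\naf f.,\ \ d\gets c,\naf f.\},\\
P_2&=\{c\gets\naf f.,\ \ d\gets c.\},\\
P_3&=\{c\gets\naf f.,\ \ d\gets\naf f.\}.
\end{align*}
Each program has the single answer set $\{c,d\}$. Now a strike ($s$) stops all
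clearance, so the body of the rule for $c$ is refined by $\naf s$ and the fact
$s$ is added. Then $P_1$ and $P_2$ yield $\{s\}$, while the unfolded program
$P_3$ yields $\{s,d\}$. We shall see that no update matching rules by their heads
separates $P_1$ from $P_2$, although their rules for $d$ differ and no atom
attacks itself. With identifiers the two programs are separated: one may add $c$
and $f$ as new facts, after which only $P_2$ derives $d$.
\end{example}

In this work we solve the open problem for both operators, for finite
propositional programs under stable semantics. We first introduce the frameworks
with support that correspond to normal programs. We then extend refinement by
heads to all normal programs and characterize its strong equivalence by what we
call RR-models (Theorem~\ref{thm:sem}). For refinement by identifiers we obtain a
rule-by-rule characterization that holds even for disjunctive programs
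(Theorem~\ref{thm:id}). Our main result is a kernel for normal programs with at
most one rule per head (Theorem~\ref{thm:kernel}). It captures strong equivalence
of AFs with necessary support, it is a smallest representative of its class, and
on atomic programs it reduces to the kernel of~\cite{BDW26}. The correspondence
with claim-augmented frameworks extends as well (Theorem~\ref{thm:caf}). Finally,
we classify the complexity of these notions (Theorem~\ref{thm:compl}). Proofs are
given in the appendix.

\section{Preliminaries}

\paragraph{Logic Programming}
We fix a countably infinite set $\mathcal U$ of atoms. A (disjunctive) rule $r$
has the form
\[
i:\ h_1\vee\dots\vee h_l\gets a_1,\dots,a_p,\naf b_1,\dots,\naf b_q.
\qquad (l,p,q\geq 0)
\]
Its identifier is $\id(r)=i\in\mathbb N$, and $\head(r)$, $\pos(r)$, $\nega(r)$
are the sets of the $h_j$, the $a_j$ and the $b_j$. A program $P$ is a finite set
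of rules with distinct identifiers. We write $\mathcal L(P)$, $\head(P)$ and
$\id(P)$ for its sets of atoms, head atoms and identifiers. A rule is
\emph{normal} if $l=1$, and we then identify $\head(r)$ with its element and speak
of a rule \emph{for} that atom. A normal rule is \emph{atomic} if $p=0$ and
\emph{Horn} if $q=0$. A program has one of these properties if all its rules do.
A normal program is \emph{h-unique} if it has at most one rule for each atom.

The reduct $P^Y$ consists of the rules $\head(r)\gets\pos(r)$ for $r\in P$ with
$\nega(r)\cap Y=\emptyset$. The set $Y$ is an answer set, written $Y\in\AS(P)$,
if it is a minimal model of $P^Y$~\cite{GL88,GL91}. A rule $r$ is
\emph{applicable} in $Y$ if $\pos(r)\subseteq Y$ and $\nega(r)\cap Y=\emptyset$.
We use a variant of Fages' well-supportedness~\cite{Fages91} in which atoms
without rules may be assumed freely, since an update can supply them.

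\begin{definition}\label{def:der}
Let $P$ be a normal program. An enumeration $\sigma=(y_1,\dots,y_n)$, without
repetitions, of a finite set $Y\subseteq\mathcal U$ is a \emph{derivation} of $P$
if every $y_i\in\head(P)$ has a rule $r\in P$ with
$\pos(r)\subseteq\{y_1,\dots,y_{i-1}\}$ and $\nega(r)\cap Y=\emptyset$. The set
$Y$ is \emph{coherent} in $P$ if it has such an enumeration. The atoms
\emph{pending} at $Y$ are those in
\[
\pend_P(Y)=\{\head(r)\mid r\in P\text{ is applicable in }Y\}\setminus Y.
\]
\end{definition}

The empty set is coherent, and prefixes of derivations are derivations. Inserting
or deleting atoms outside $\mathcal L(P)$ affects neither being a derivation nor
the set of pending atoms.

\begin{lemma}\label{lem:as}
For a normal program $P$, we have $Y\in\AS(P)$ iff $Y\subseteq\head(P)$, $Y$ is
coherent in $P$, and $\pend_P(Y)=\emptyset$.
\end{lemma}

\paragraph{Abstract Argumentation}
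As in~\cite{BDW26}, an AF is a pair $(A,R)$ of finite sets $A\subseteq\mathcal U$
and $R\subseteq\mathcal U\times A$, so an attacker need not yet be an argument of
the framework. The AF is \emph{strict}, that is, a framework in the sense of
Dung~\cite{Dung95}, if $R\subseteq A\times A$. A set $E\subseteq A$ is
\emph{conflict-free} if no member of $E$ attacks a member of $E$. It is
\emph{stable} if, in addition, it attacks every argument in $A\setminus E$.
Claim-augmented AFs (CAFs)~\cite{DW20} label each argument with a claim. In a
\emph{well-formed} CAF, the outgoing attacks of an argument depend only on its
claim.

\paragraph{Strong Equivalence}
Two frameworks $F$ and $G$ of the same kind are strongly equivalent, written
$F\equiv_s G$, if $\stb(F\cup H)=\stb(G\cup H)$ for every framework $H$ of that
kind. Here $\stb$ denotes the set of stable extensions. Two strict AFs are
strongly equivalent iff they coincide after deleting all attacks from
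self-attacking arguments to other arguments~\cite{OW11}. Theorem~1
of~\cite{BDW26} transfers this kernel to h-unique atomic programs. Our proofs do
not rely on either result.

\section{From Frameworks with Support to Normal Programs and Back}

We read a positive body atom as a necessary supporter. The frameworks below
follow the argumentation frameworks with necessities of~\cite{NB23,NR11}, whose
static connection to logic programs is well known. We allow supporters, like
attackers, to lie outside the framework.

\subsection{H-unique Programs and Frameworks with Necessities}

\begin{definition}
An \emph{AF with necessities} (AFN) is a triple $F=(A,R,N)$, where $(A,R)$ is an
AF and $N\subseteq\mathcal U\times A$ is finite. If $(b,a)\in N$, then $b$ is a
\emph{supporter} of $a$. A set $E\subseteq A$ is \emph{stable} if
\begin{enumerate}
\item $E$ is conflict-free;
\item $E$ can be enumerated so that each member is preceded by all its
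supporters;
\item each $a\in A\setminus E$ has an attacker in $E$ or a supporter outside $E$.
\end{enumerate}
The union of AFNs is taken componentwise. AFs are the AFNs with $N=\emptyset$.
\end{definition}

For an h-unique normal program $P$, let $F_P$ have the arguments $\head(P)$. The
attackers of $\head(r)$ are the atoms in $\nega(r)$, and its supporters are those
in $\pos(r)$. Up to identifiers, $P\mapsto F_P$ is a bijection between h-unique
normal programs and AFNs.

\subsection{Normal Programs and Claim-Augmented Frameworks}

\begin{definition}
A \emph{well-formed CAF with necessities} (CAFN) is a tuple
$\mathcal F=(A,R,N,\gamma)$ with finite sets $A\subseteq\mathbb N$ and
$R,N\subseteq\mathcal U\times A$, and a claim function
$\gamma:A\to\mathcal U$. Thus arguments are attacked and supported by claims. A
set $E\subseteq A$ is \emph{stable} if
\begin{enumerate}
\item no member of $E$ is attacked by a claim in $\gamma(E)$;
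\item $E$ can be enumerated so that every claim supporting a member is the claim
of an earlier member;
\item each $x\in A\setminus E$ is attacked by a claim in $\gamma(E)$ or supported
by a claim outside $\gamma(E)$.
\end{enumerate}
We put $\stb(\mathcal F)=\{\gamma(E)\mid E\text{ is stable}\}$. The union
$\mathcal F\cup\mathcal G$ is componentwise, except that an argument of both
frameworks keeps its claim from $\mathcal F$.
\end{definition}

For $N=\emptyset$ these are the well-formed CAFs, with the union, used
in~\cite{BDW26}. For a normal program $P$, let $\mathcal F_P$ have one argument
$\id(r)$ for each $r\in P$, with claim $\head(r)$, attacked by $\nega(r)$ and
supported by $\pos(r)$. This is a bijection between normal programs and CAFNs.

\begin{proposition}\label{prop:static}
Every normal program $P$ satisfies $\AS(P)=\stb(\mathcal F_P)$. If $P$ is
h-unique, then also $\AS(P)=\stb(F_P)$.
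\end{proposition}

\section{Rule Refinement beyond Atomic Programs}

Following~\cite{BDW26}, $\refi(r,r')$ is the rule that has the identifier and head
of $r$ and the body literals of both $r$ and $r'$. We treat the two ways of
matching rules in turn.

\subsection{Refinement by Heads}

Identifiers play no role for this operator, and we omit them.

\begin{definition}[$\uplus$-update]\label{def:uplus}
For normal programs $P$ and $R$, let
\begin{align*}
P\uplus R={}&\{r\in P\mid\head(r)\notin\head(R)\}\cup
\{r'\in R\mid\head(r')\notin\head(P)\}\\
&\cup\{\refi(r,r')\mid r\in P,\ r'\in R,\ \head(r)=\head(r')\}.
\end{align*}
We write $P\equiv_r Q$ if $\AS(P\uplus R)=\AS(Q\uplus R)$ for all normal
programs $R$.
\end{definition}

On h-unique programs this is the operator of~\cite{BDW26}, with positive bodies
permitted. The extension to several rules per head is ours: a new condition on an
atom applies to all of its rules. In~\cite{BDW26} the rules of $R$ are applied one
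at a time, which amounts to first merging those with equal heads. By
Theorem~\ref{thm:sem} below, h-unique contexts suffice, so both conventions give
the same equivalence.

\begin{definition}
An \emph{RR-model} of a normal program $P$ is a pair $(\sigma,\pend_P(Y))$, where
$\sigma$ is a derivation of $P$ that enumerates $Y$. The set of all RR-models is
$\RR(P)$. We write $P\approx Q$ if $P$ and $Q$ have the same coherent sets and
$\pend_P(Y)=\pend_Q(Y)$ for each of them.
\end{definition}

Thus $\approx$ compares RR-models while ignoring the order of derivations. Both
can be observed with very simple contexts. For disjoint finite sets $Y,Z$ and an
atom $k\notin Y\cup Z$, define the \emph{star}
\[
S_k(Y,Z)=\{k\gets.\}\cup\{y\gets.\mid y\in Y\}\cup\{z\gets\naf k.\mid z\in Z\}.
\]
It is the program of a strict AF. For an enumeration $\sigma=(y_1,\dots,y_n)$ of
$Y$, let $C_k(\sigma,Z)$ result from the star by replacing the fact $y_i$ with
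$y_i\gets y_{i-1}$ for each $i\geq2$.

\begin{lemma}\label{lem:test}
Let $P$ be normal, let $Y,Z,\sigma,k$ be as above, and let
$k\notin\mathcal L(P)$.
\begin{enumerate}
\item $Y\cup\{k\}\in\AS(P\uplus S_k(Y,Z))$ iff $Y$ is coherent in $P$ and
$\pend_P(Y)\subseteq Z$.
\item $Y\cup\{k\}\in\AS(P\uplus C_k(\sigma,Z))$ iff $\sigma$ is a derivation of
$P$ and $\pend_P(Y)\subseteq Z$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:sem}
Let $P$ and $Q$ be normal programs.
\begin{enumerate}
\item $P\equiv_r Q$ iff $\RR(P)=\RR(Q)$ iff $\AS(P\uplus R)=\AS(Q\uplus R)$ for
all h-unique normal programs $R$.
\item $P\approx Q$ iff $\AS(P\uplus R)=\AS(Q\uplus R)$ for all atomic programs $R$
iff this equality holds for all stars $R$.
\end{enumerate}
In either case $\head(P)=\head(Q)$.
\end{theorem}

The two relations differ in general, so the order of a derivation matters.

\begin{example}
Let $P=\{a\gets.,\ b\gets.\}$ and $Q=\{a\gets b.,\ a\gets\naf b.,\ b\gets.\}$. In
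both programs every finite set $Y$ is coherent, with pending atoms
$\{a,b\}\setminus Y$. Hence $P\approx Q$. However, $(a,b)$ is a derivation of $P$
only. After the update with $\{b\gets a.\}$, the first program has the answer set
$\{a,b\}$ and the second has none.
\end{example}

\subsection{Refinement by Identifiers}

For this operator we can admit disjunction and constraints.

\begin{definition}[$\boxplus$-update]
For disjunctive programs $P$ and $R$, let
\begin{align*}
P\boxplus R={}&\{r\in P\mid\id(r)\notin\id(R)\}\cup
\{r'\in R\mid\id(r')\notin\id(P)\}\\
&\cup\{\refi(r,r')\mid r\in P,\ r'\in R,\ \id(r)=\id(r')\}.
\end{align*}
We write $P\equiv_{r^+}Q$ if $\AS(P\boxplus R)=\AS(Q\boxplus R)$ for all
disjunctive programs $R$.
\end{definition}

On atomic programs $\boxplus$ is the second operator of~\cite{BDW26}. It allows a
context to switch off all rules but one, so programs must be compared rule by
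rule. For single rules we use the canonical form of Slota and Leite~\cite{SL11}:
\[
\can(r)=\begin{cases}
\top&\text{if }\pos(r)\cap(\head(r)\cup\nega(r))\neq\emptyset,\\
(\head(r)\setminus\nega(r),\ \pos(r),\ \nega(r))&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:id}
For disjunctive programs $P$ and $Q$, the following are equivalent:
\begin{enumerate}
\item $\id(P)=\id(Q)$, and $\can(r)=\can(r')$ for all $r\in P$ and $r'\in Q$ with
$\id(r)=\id(r')$.
\item $P\equiv_{r^+}Q$.
\item $\AS(P\boxplus R)=\AS(Q\boxplus R)$ for all atomic programs $R$.
\end{enumerate}
\end{theorem}

By the third condition, $\equiv_{r^+}$ restricted to atomic programs is the
relation $\equiv^\Lambda_{r^+}$ of~\cite{BDW26}.

\begin{remark}
Read literally, Theorem~2 of~\cite{BDW26} does not require $\id(P)=\id(Q)$, and it
does not compare the heads of two rules when just one of them has its head in its
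negative body. Both requirements are needed. For instance,
$\{1:a\gets\naf a.\}$ and $\{1:b\gets\naf a.\}$ have different answer sets. The
corollary on CAFs in that paper includes both requirements and agrees with
Theorem~\ref{thm:id}.
\end{remark}

\section{Rule Refinement Captures Strong Equivalence with Support}

Both operators turn into the union of frameworks under our translations.

\begin{lemma}\label{lem:union}
For normal programs $P$ and $R$ we have
$\mathcal F_{P\boxplus R}=\mathcal F_P\cup\mathcal F_R$. If both are h-unique, then
so is $P\uplus R$, and $F_{P\uplus R}=F_P\cup F_R$.
\end{lemma}

\subsection{AFNs and H-unique Normal Programs}

Let $P$ be an h-unique normal program. We write $\pos(a)$ and $\nega(a)$ for the
positive and negative body of the rule for $a$; both are empty if there is no such
rule. The \emph{dependency graph} has an edge from $a$ to each atom in $\pos(a)$.
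Let $\cl(X)$ be the set of atoms reachable from $X$, including those of $X$. We
call $X$ \emph{closed} if $\cl(X)=X$, and put $B(a)=\cl(\pos(a))$. A finite set $X$
is \emph{viable} if $\cl(X)$ is coherent. For a single atom we omit the braces.

Every atom $a\in\head(P)$ is of one of three types. It is \emph{viable} if
$\cl(a)$ is coherent. It is \emph{idle} if $B(a)$ is not coherent or meets
$\nega(a)$; such an atom is not viable. In the remaining case it is
\emph{self-defeating}. The rule of an idle atom is useless, whereas that of a
self-defeating atom acts as a constraint.

\begin{definition}[kernel]\label{def:kernel}
For an atom $a\in\head(P)$ that is not idle, let
\begin{align*}
\nec(a)&=\{b\in\pos(a)\mid b\notin\cl(\pos(a)\setminus\{b\})\},\\
\att(a)&=\{c\in\nega(a)\mid\pos(a)\cup\{c\}\text{ is viable and }
\cl(c)\cap\nega(a)=\{c\}\}.
\end{align*}
The \emph{kernel} $P^K$ has one rule for each $a\in\head(P)$, namely
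\[
\begin{array}{ll}
a\gets\nec(a),\ \naf\att(a).&\quad\text{if $a$ is viable,}\\
a\gets\nec(a),\ \naf\att(a),\ \naf a.&\quad\text{if $a$ is self-defeating,}\\
a\gets a.&\quad\text{if $a$ is idle.}
\end{array}
\]
Here $\naf X$ abbreviates the literals $\naf c$ for $c\in X$.
\end{definition}

In terms of $F_P$, the supports of non-idle arguments are replaced by their
transitive reduction. An attack from $c$ on $a$ is dropped if $c$ cannot be
accepted together with the supporters of $a$, or if $c$ depends on another attacker
of $a$. A self-defeating argument receives a self-attack.

\begin{example}
The following program exhibits all of these simplifications.
\[
\begin{array}{l@{\qquad}l}
P&P^K\\ \hline
a\gets\naf d.&a\gets.\\
b\gets a.&b\gets a.\\
c\gets a,b,\naf e,\naf f,\naf h.&c\gets b,\naf e.\\
d\gets b.&d\gets b,\naf d.\\
f\gets e.&f\gets e.\\
g\gets b,\naf a.&g\gets g.\\
h\gets\naf b.&h\gets\naf b.
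\end{array}
\]
The atom $d$ is self-defeating, since it attacks its own prerequisite $a$, and $g$
is idle. In the rule for $c$, the atom $a$ is implied by $b$, the attacker $f$
depends on the attacker $e$, and $h$ is incompatible with $b$.
\end{example}

If $P$ is atomic, no atom is idle and the self-defeating atoms are those with
$a\in\nega(a)$. Then $P^K$ is exactly the kernel of~\cite{BDW26}. In general, two
things need proof. The first is that every ingredient of the kernel can be read
off from coherent sets and pending atoms.

\begin{lemma}\label{lem:read}
Let $P$ be an h-unique normal program and $a\in\head(P)$. Then $a$ is idle iff it
is pending at no coherent set. If $a$ is not idle, then:
\begin{enumerate}
\item $B(a)$ is the least coherent set at which $a$ is pending.
\item $\nec(a)=\{b\in B(a)\mid b\notin\cl(B(a)\setminus\{b\})\}$ and
$\cl(\nec(a))=B(a)$.
\item $c\in\att(a)$ iff $c\neq a$ and there is a set $Y$ such that $Y$ and
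$Y\cup\{c\}$ are coherent and $a$ is pending at $Y$ but not at $Y\cup\{c\}$.
\end{enumerate}
\end{lemma}

The second is that all deletions can be made at once. This needs care, because
one attack is deleted on the strength of conflicts that may themselves be deleted.

\begin{lemma}\label{lem:sound}
Every h-unique normal program $P$ satisfies $P\approx P^K$.
\end{lemma}

\begin{theorem}\label{thm:kernel}
For h-unique normal programs $P$ and $Q$, the following are equivalent:
\begin{enumerate}
\item $P^K=Q^K$.
\item $P\equiv_r Q$.
\item The AFNs $F_P$ and $F_Q$ are strongly equivalent.
\item $\stb(F_P\cup H)=\stb(F_Q\cup H)$ for every strict AF $H$.
\end{enumerate}
\end{theorem}

Theorem~1 of~\cite{BDW26} is the case of atomic $P$ and $Q$. The last condition
shows that expansions without any support already separate all inequivalent AFNs.
In Example~\ref{ex:intro} we have $P_1^K=P_2^K=P_2$, which proves the claim made
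there. The kernel is also an optimal simplification.

\begin{proposition}\label{prop:min}
Let $P$ be an h-unique normal program. Then $P^K\equiv_r P$, and no h-unique normal
program $Q$ with $Q\equiv_r P$ has fewer occurrences of body literals than $P^K$.
\end{proposition}

\subsection{CAFNs and Normal Programs}

Call an argument of a CAFN \emph{void} if one of the claims supporting it is its
own claim or also attacks it.

\begin{theorem}\label{thm:caf}
For normal programs $P$ and $Q$, the following are equivalent:
\begin{enumerate}
\item $P\equiv_{r^+}Q$.
\item The CAFNs $\mathcal F_P$ and $\mathcal F_Q$ are strongly equivalent.
\item $\mathcal F_P$ and $\mathcal F_Q$ have the same arguments, and each argument
$x$ is void in both or satisfies the following: $x$ has the same attacking claims
and the same supporting claims in both frameworks, and either it has the same claim
in both or it is attacked by its own claim in each.
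\end{enumerate}
\end{theorem}

\section{Complexity of Strong Equivalence under Rule Refinement}

We ask whether two given programs are equivalent. The restrictions below apply to
both input programs and not to the contexts. Completeness refers to logspace
reductions.

\begin{theorem}\label{thm:compl}
Deciding $P\equiv_{r^+}Q$ for disjunctive programs is in \textup{L}. For each fixed
$m\geq2$, the complexity of deciding $P\equiv_r Q$ is as follows.
\begin{center}\upshape
\begin{tabular}{l@{\quad}|@{\quad}c@{\quad}c@{\quad}c}
rules per head&atomic&Horn&normal\\ \hline
at most $1$&in L&NL-complete&NL-complete\\
at most $m$&in L&P-complete&coNP-complete\\
unbounded&coNP-complete&coNP-complete&coNP-complete
\end{tabular}
\end{center}
\end{theorem}

In particular, strong equivalence of AFNs is NL-complete. The theorem also explains
why Theorem~\ref{thm:kernel} assumes h-uniqueness. Unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time computable kernel characterizes
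$\equiv_r$ on normal programs with two rules per head.

\section{Discussion}

We have extended the characterizations of~\cite{BDW26} from atomic to normal
programs and confirmed the expectation stated there that support provides the
matching frameworks. Positive bodies pull the two operators apart. With
identifiers, equivalence is decided separately for each rule. With heads, it
depends on the whole dependency structure, and its complexity rises from NL to coNP
when a second rule per head is allowed.

Several ideas come from earlier work. Kernels for AFs are due to Oikarinen and
Woltran~\cite{OW11}. RR-models play the part that SE-models~\cite{LPV01,Turner03}
play for set union. On AFs they carry the information given by conflict-free sets
and their ranges, which Baumann, Linsbichler and Woltran~\cite{BLW16} related to
strong equivalence. Kernels are also known for collective attacks~\cite{DRW19} and
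for CAFs~\cite{BRU23}, neither of which has a support relation. Rapberger and
Ulbricht~\cite{RU23} found a similar contrast between tractable and intractable
fragments in structured argumentation, where updates add rules. Rule-by-rule
comparison of programs appears in the work of Inoue and Sakama~\cite{IS04} on
updates that delete rules, and in the strong rule equivalence of Slota and
Leite~\cite{SL11}. The latter authors proved that $\can(r)$ determines and is
determined by the SE-models of $r$. What Theorem~\ref{thm:id} adds is that
refinement by identifiers induces exactly this comparison, indexed by identifiers,
and that atomic contexts suffice to enforce it.

All our results concern stable semantics. Kernels of AFNs for admissibility-based
semantics are a natural next step. It also remains to find a suitable notion of
refinement by heads for disjunctive programs.

\appendix
\section{Omitted Proofs}

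\subsection*{Static correspondences}

\begin{proof}[of Lemma~\ref{lem:as}]
As $P^Y$ is a Horn program, $Y\in\AS(P)$ iff $Y$ is the least model of $P^Y$.
Moreover, $Y$ is a model of $P^Y$ iff $\pend_P(Y)=\emptyset$. If $Y$ is the least
model, then $Y\subseteq\head(P)$, and forward chaining in $P^Y$ lists $Y$ as a
derivation. Conversely, if $Y\subseteq\head(P)$ has a derivation, induction along
it shows that every model of $P^Y$ contains $Y$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:static}]
Let $E$ be stable in $\mathcal F_P$ and $Y=\gamma(E)\subseteq\head(P)$. Take the
enumeration of $E$ from condition~2 and list the claims in order of first
occurrence. By conditions~1 and~2 this is a derivation of $P$. By condition~3 every
rule applicable in $Y$ belongs to $E$, so no atom is pending. Hence $Y\in\AS(P)$ by
Lemma~\ref{lem:as}.

Conversely, let $Y\in\AS(P)$ and let $E$ consist of the rules applicable in $Y$.
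Then $\gamma(E)\subseteq Y$, as no atom is pending. A derivation of $Y$ supplies a
rule in $E$ for each of its atoms, so $\gamma(E)=Y$. Conditions~1 and~3 follow. For
condition~2, list the supplied rules in the order of the derivation, followed by
the rest of $E$.

Finally, let $P$ be h-unique and $E\subseteq\head(P)$. The first two conditions for
stability in $F_P$ say that $E$ is coherent, and the third says that
$\pend_P(E)=\emptyset$. So Lemma~\ref{lem:as} applies again. \qed
\end{proof}

\subsection*{Refinement by heads}

We need one auxiliary lemma. Say that $a$ is \emph{blocked} at $(X,Y)$ in $P$ if
$a\in\head(P)$ and no rule $r\in P$ for $a$ satisfies $\pos(r)\subseteq X$ and
$\nega(r)\cap Y=\emptyset$. The \emph{range} of $Y$ is
\[
Y^\oplus_P=Y\cup\{a\mid a\text{ is blocked at }(Y,Y)\text{ in }P\}
=Y\cup(\head(P)\setminus\pend_P(Y)).
\]

\begin{lemma}\label{lem:comp}
For normal programs $P$ and $R$, we have $Y\in\AS(P\uplus R)$ iff some enumeration
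of $Y$ is a derivation of both $P$ and $R$, and
$Y^\oplus_P\cup Y^\oplus_R=\head(P)\cup\head(R)$.
\end{lemma}

\begin{proof}
An atom is blocked at $(X,Y)$ in $P\uplus R$ iff it is blocked there in $P$ or in
$R$. This is clear if at most one of the programs has rules for it. If both do, it
holds because $\refi(r,r')$ meets the two conditions on its body iff both $r$ and
$r'$ do, and all pairs $r,r'$ are combined.

An enumeration $(y_1,\dots,y_n)$ of $Y$ is a derivation iff no $y_i$ is blocked at
$(\{y_1,\dots,y_{i-1}\},Y)$. Hence the derivations of $P\uplus R$ are the common
derivations of $P$ and $R$. Likewise
$Y^\oplus_{P\uplus R}=Y^\oplus_P\cup Y^\oplus_R$, and clearly
$\head(P\uplus R)=\head(P)\cup\head(R)$. By Lemma~\ref{lem:as}, the answer sets of a
normal program are the coherent sets whose range is the set of head atoms. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:test}]
Let $R$ be either context and $W=Y\cup\{k\}$. Then
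$W^\oplus_R=\head(R)=W\cup Z$. Since $W^\oplus_P\subseteq W\cup\head(P)$, the range
condition of Lemma~\ref{lem:comp} says that
$\head(P)\setminus W^\oplus_P\subseteq W\cup Z$. The left side is
$\pend_P(W)=\pend_P(Y)$, which is disjoint from $W$. So the condition is equivalent
to $\pend_P(Y)\subseteq Z$.

An enumeration of $W$ is a derivation of $P$ iff its restriction to $Y$ is. It is
always a derivation of $S_k(Y,Z)$, and it is a derivation of $C_k(\sigma,Z)$ iff its
restriction to $Y$ is $\sigma$. Both claims follow from Lemma~\ref{lem:comp}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sem}]
We first show that $a\notin\head(P)$ iff $\{a\}$ is coherent and
$a\notin\pend_P(\emptyset)$. The forward direction is immediate. If $a\in\head(P)$
and $\{a\}$ is coherent, then some rule for $a$ has an empty positive body, so
$a\in\pend_P(\emptyset)$. Consequently $P\approx Q$ implies $\head(P)=\head(Q)$, and
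hence $Y^\oplus_P=Y^\oplus_Q$ for all coherent $Y$. Note also that $\RR(P)=\RR(Q)$
implies $P\approx Q$.

(1) If $\RR(P)=\RR(Q)$, then $P$ and $Q$ have the same heads, the same derivations
and the same ranges of coherent sets. Lemma~\ref{lem:comp} gives $P\equiv_r Q$, which
includes agreement in all h-unique contexts. Now assume such agreement. Let $\sigma$
be a derivation of $P$ enumerating $Y$, put $Z=\pend_P(Y)$, and choose
$k\notin\mathcal L(P)\cup\mathcal L(Q)\cup Y$. Apply Lemma~\ref{lem:test}(2) to both
programs with the h-unique context $C_k(\sigma,Z)$. It shows that $\sigma$ is a
derivation of $Q$ and $\pend_Q(Y)\subseteq\pend_P(Y)$. By symmetry,
$\RR(P)=\RR(Q)$.

(2) For atomic $R$, either all enumerations of a set are derivations of $R$ or none
is. So the first condition of Lemma~\ref{lem:comp} says that $Y$ is coherent in both
$P$ and $R$. Hence $P\approx Q$ implies agreement in all atomic contexts, which
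include the stars. If the programs agree on stars, the argument for (1), with
Lemma~\ref{lem:test}(1) in place of Lemma~\ref{lem:test}(2), yields $P\approx Q$.
\qed
\end{proof}

\subsection*{Refinement by identifiers}

\begin{proof}[of Theorem~\ref{thm:id}]
For $X\subseteq Y$, say that $(X,Y)$ \emph{violates} $r$ if $\pos(r)\subseteq X$,
$\nega(r)\cap Y=\emptyset$ and $\head(r)\cap X=\emptyset$. A set $Y$ is an answer
set iff $(Y,Y)$ violates no rule and every $(X,Y)$ with $X\subsetneq Y$ violates
some rule.

$1\Rightarrow2$. The pairs violating $r$ depend only on $\can(r)$. Indeed, there are
none if $\can(r)=\top$, and otherwise $\nega(r)\cap Y=\emptyset$ already keeps
$\head(r)\cap\nega(r)$ out of $X$. Further, $(X,Y)$ violates $\refi(r,s)$ iff it
violates $r$, $\pos(s)\subseteq X$ and $\nega(s)\cap Y=\emptyset$. So for every $R$,
the programs $P\boxplus R$ and $Q\boxplus R$ have the same identifiers, and
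corresponding rules are violated by the same pairs. Thus their answer sets coincide.

$2\Rightarrow3$ is trivial.

$3\Rightarrow1$. Let $L=\mathcal L(P)\cup\mathcal L(Q)$ and $I=\id(P)\cup\id(Q)$.
Choose distinct atoms $k,z\notin L$ and an identifier $j_0\notin I$. For $i\in I$,
put
\[
K_i=\{j_0:k\gets.\}\cup\{j:k\gets\naf k.\mid j\in I\setminus\{i\}\}.
\]
After an update that includes $K_i$, every answer set contains $k$. All rules with
an identifier in $I\setminus\{i\}$ then contain $\naf k$, so they are absent from the
reduct with respect to any set containing $k$.

Suppose that $i\in\id(P)\setminus\id(Q)$, and let $R=K_i\cup\{i:z\gets.\}$. Then
$\{k,z\}$ is an answer set of $Q\boxplus R$. It is not an answer set of
$P\boxplus R$, where $z$ occurs in no head. By symmetry, $\id(P)=\id(Q)$.

Now let $r\in P$ and $r'\in Q$ have identifier $i$. For $X\subseteq L$, write
$\hat X$ for the set of facts $x\gets$ with $x\in X$, equipped with unused
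identifiers. For $Y\subseteq L$ we have
$Y\cup\{k\}\in\AS(P\boxplus(K_i\cup\hat X))$ iff $Y\in\AS(\{r\}\cup\hat X)$, and
likewise for $Q$ and $r'$. Hence
\[
\AS(\{r\}\cup\hat X)=\AS(\{r'\}\cup\hat X)\quad\text{for all }X\subseteq L.
\]
We have $X\notin\AS(\{r\}\cup\hat X)$ iff $(X,X)$ violates $r$, that is, iff
\[
\pos(r)\subseteq X\subseteq L\setminus(\head(r)\cup\nega(r)).
\]
This interval of sets is therefore the same for $r$ and $r'$. It is empty iff
$\can(r)=\top$, in which case we are done. Otherwise its endpoints give
$\pos(r)=\pos(r')=:B$ and $\head(r)\cup\nega(r)=\head(r')\cup\nega(r')=:D$, with
$B\cap D=\emptyset$.

Let $h\in D$. If $h\in\nega(r)$, the reduct of $\{r\}\cup\hat B$ with respect to
$B\cup\{h\}$ is $\hat B$, so $B\cup\{h\}$ is not an answer set. If
$h\notin\nega(r)$, then $h\in\head(r)$ and the reduct also contains
$\head(r)\gets B$, so $B\cup\{h\}$ is an answer set. The same holds for $r'$. Thus
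$\nega(r)=\nega(r')$. Removing this set from $D$ gives
$\head(r)\setminus\nega(r)=\head(r')\setminus\nega(r')$, so $\can(r)=\can(r')$. \qed
\end{proof}

\subsection*{Kernels and frameworks}

\begin{proof}[of Lemma~\ref{lem:union}]
An argument that occurs in just one framework keeps its rule on both sides of each
equation. An argument that occurs in both receives the attackers and supporters of
both rules, which is what $\refi$ does. In the first equation it keeps the claim
given by $P$, as $\refi(r,r')$ keeps the head of $r$. In the second, each shared head
gives exactly one refined rule. \qed
\end{proof}

The next proofs use two facts about an h-unique normal program. Both follow directly
from Definition~\ref{def:der} by topological sorting.
\begin{itemize}
\item[(F1)] A finite set $Y$ is coherent iff it is closed, contains no cycle of the
dependency graph, and satisfies $\nega(y)\cap Y=\emptyset$ for all $y\in Y$. Its
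derivations are then the enumerations in which each $y$ follows all atoms of
$\cl(y)\setminus\{y\}$.
\item[(F2)] Closed subsets of coherent sets are coherent. Hence $X$ is viable iff it
has a coherent superset, and in that case $\cl(X)$ is the least one.
\end{itemize}

\begin{proof}[of Lemma~\ref{lem:read}]
Suppose that $a$ is pending at a coherent set $Y$. Then $B(a)\subseteq Y$, so $B(a)$
is coherent by (F2) and disjoint from $\nega(a)$. Thus $a$ is not idle. Conversely,
let $a$ not be idle. Then $a\notin B(a)$, since otherwise the coherent set $B(a)$
would contain a cycle through $a$. Hence $a$ is pending at $B(a)$. This proves the
first assertion and item~1.

For item~2, recall that $B(a)$ is acyclic and consists of the atoms reachable from
$\pos(a)$. Call $b\in B(a)$ a \emph{source} if it is reachable from no other atom of
$B(a)$. Every source lies in $\pos(a)$, and so in $\nec(a)$. If $b\in\pos(a)$ is
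reachable from some $b'\in B(a)\setminus\{b\}$, then $b'$ is reachable from some
$b''\in\pos(a)$, and $b''\neq b$ by acyclicity. So $b\notin\nec(a)$. Thus $\nec(a)$ is
the set of sources. Every vertex of a finite acyclic graph is reachable from a
source, so $\cl(\nec(a))=B(a)$.

For item~3, let $c\in\att(a)$. The set $W=B(a)\cup\cl(c)$ is coherent, and
$\nega(a)\cap W=\{c\}$. By (F1) we have $a\notin W$, so $c\neq a$. Moreover
$c\notin B(a)$, since $a$ is not idle. The set
$Y=W\setminus\{c\}=B(a)\cup(\cl(c)\setminus\{c\})$ is closed, because $c$ lies on no
cycle. Hence it is coherent, and $a$ is pending at $Y$ but not at $W$.

Conversely, let $c$ and $Y$ be as in item~3. Then $a\notin Y\cup\{c\}$,
$\pos(a)\subseteq Y$ and $\nega(a)\cap Y=\emptyset$. As $a$ is not pending at
$Y\cup\{c\}$, we get $c\in\nega(a)$. The coherent set $Y\cup\{c\}$ contains
$\pos(a)$ and $\cl(c)$. So $\pos(a)\cup\{c\}$ is viable and
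$\cl(c)\cap\nega(a)=\{c\}$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sound}]
The notation $\pos$, $\nega$, $\cl$, $B$ and the three types refer to $P$ throughout.

\emph{Step 1: if $Y$ is coherent in $P$, then $\pend_P(Y)=\pend_{P^K}(Y)$.}
Let $a\in\head(P)\setminus Y$. If $a$ is idle, it is pending in neither program, by
Lemma~\ref{lem:read} and the form of the rule $a\gets a$. So let $a$ not be idle. As
$Y$ is closed, Lemma~\ref{lem:read}(2) shows that $\pos(a)\subseteq Y$ iff
$\nec(a)\subseteq Y$. Assume that these inclusions hold. If $\att(a)$ meets $Y$, so
does $\nega(a)$. If $\nega(a)$ meets $Y$, let $c$ be its first element in a derivation
of $Y$. Then $\cl(c)\cap\nega(a)=\{c\}$ by (F1), and $\pos(a)\cup\{c\}\subseteq Y$ is
viable. So $c\in\att(a)\cap Y$. A literal $\naf a$ is true in $Y$ in any case. Hence
the two rules for $a$ are both applicable in $Y$ or both not.

\emph{Step 2: sets coherent in $P$ are coherent in $P^K$.}
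All atoms of such a set are viable, and the kernel only deletes literals from their
rules. So each derivation of $P$ is a derivation of $P^K$.

\emph{Step 3: sets coherent in $P^K$ are coherent in $P$.}
Suppose not, and let $Y$ be an inclusion-minimal counterexample. Then
$Y\neq\emptyset$. The kernel rules of idle and of self-defeating atoms cannot be used
in a derivation, so all atoms of $Y$ are viable in $P$. Let $a$ be the last atom in a
derivation of $P^K$ enumerating $Y$. The set $Y'=Y\setminus\{a\}$ is coherent in
$P^K$, and hence in $P$ by minimality.

If $a\in\head(P)$, then $a$ is pending at $Y'$ in $P^K$, and so in $P$ by Step~1.
Therefore $\pos(a)\subseteq Y'$ and $\nega(a)\cap Y'=\emptyset$; this holds trivially
if $a\notin\head(P)$. Also $a\notin\nega(a)$, as $a$ is viable. It follows that $Y$ is
closed and acyclic in $P$. Since $Y$ is not coherent in $P$, (F1) leaves only one
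possibility: $a\in\nega(b)$ for some $b\in Y'$.

Consider $W=\cl(a)\cup B(b)\subseteq Y$. We have $b\notin\cl(a)$, because $\cl(a)$ is
coherent and contains $a\in\nega(b)$. We have $b\notin B(b)$ by acyclicity. So $W$ is a
proper subset of $Y$. It is closed in $P$, and hence also in $P^K$, since the kernel
only deletes literals from the rules of its atoms. By (F2) for $P^K$, the set $W$ is
coherent in $P^K$. By minimality it is coherent in $P$.

Now $b\notin W$ and $\nec(b)\subseteq W$. Further, $\att(b)$ is disjoint from $Y$,
because $b\in Y$ and $Y$ is coherent in $P^K$. So $b$ is pending at $W$ in $P^K$. It is
not pending at $W$ in $P$, since $a\in\nega(b)\cap W$. This contradicts Step~1. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:kernel}]
By (F2), the coherent sets of an h-unique normal program determine which sets are
viable and what their closures are. By (F1) they then determine all derivations. So
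for h-unique normal programs, $P\approx Q$ implies $\RR(P)=\RR(Q)$, and thus
$P\equiv_r Q$ by Theorem~\ref{thm:sem}(1).

$1\Rightarrow2$. Lemma~\ref{lem:sound} gives $P\approx P^K=Q^K\approx Q$, and the
preceding observation applies.

$2\Rightarrow3$. Every AFN is $F_R$ for an h-unique normal program $R$. By
Proposition~\ref{prop:static} and Lemma~\ref{lem:union},
$\stb(F_P\cup F_R)=\AS(P\uplus R)$, and likewise for $Q$.

$3\Rightarrow4$ is trivial.

$4\Rightarrow1$. For each star $R$, the framework $F_R$ is a strict AF. So $P$ and $Q$
agree on all stars, and Theorem~\ref{thm:sem}(2) gives $P\approx Q$ and
$\head(P)=\head(Q)$. Hence the two programs have the same viable sets, with the same
closures. By Lemma~\ref{lem:read} they have the same idle atoms, and therefore the same
self-defeating atoms. For each non-idle head atom $a$, items~1 to~3 of that lemma show
in turn that $B(a)$, $\nec(a)$ and $\att(a)$ are the same in both. Thus $P^K=Q^K$. \qed
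\end{proof}

\begin{proof}[of Proposition~\ref{prop:min}]
Lemma~\ref{lem:sound} and the first paragraph of the previous proof give
$P^K\equiv_r P$. If $Q\equiv_r P$, then $Q^K=P^K$. So it suffices to show that $Q^K$ has
no more body literals than $Q$, for every h-unique normal program $Q$.

The rule of an idle atom has a nonempty body, and its kernel rule has one literal. For
any other atom $a$, the literals given by $\nec(a)$ and $\att(a)$ occur in the original
rule. It remains to account for the literal $\naf a$ of a self-defeating atom $a$. The
set $B(a)$ is coherent and disjoint from $\nega(a)\cup\{a\}$, but
$\cl(a)=B(a)\cup\{a\}$ is not coherent. By (F1), $a\in\nega(b)$ for some $b\in\cl(a)$.
This atom $b$ is $a$ itself or is viable, so it is not idle. As $a$ is not viable,
$a\notin\att(b)$. The occurrence of $\naf a$ in the rule for $b$ has therefore not been
counted yet. Different atoms $a$ give different occurrences. \qed
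\end{proof}

\begin{proof}[of Theorem~\ref{thm:caf}]
By Proposition~\ref{prop:static} and Lemma~\ref{lem:union}, condition~2 says that
$\AS(P\boxplus R)=\AS(Q\boxplus R)$ for all normal programs $R$. This lies between
conditions~2 and~3 of Theorem~\ref{thm:id}, so it is equivalent to $P\equiv_{r^+}Q$.

The argument $\id(r)$ is void iff $\can(r)=\top$. Two normal rules of which at least one
is not void have the same canonical form iff they have the same body and their heads are
equal or both occur in the negative body. So condition~3 restates condition~1 of
Theorem~\ref{thm:id}. \qed
\end{proof}

\subsection*{Complexity}

We use the following standard facts~\cite{Imm88,Pap94}. Reachability in acyclic digraphs
is NL-complete, evaluating monotone circuits of fan-in two is P-complete, and 3SAT is
NP-complete. Moreover, NL is closed under complement, and logspace computations with an
NL oracle decide only problems in NL. We also need two lemmas.

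\begin{lemma}\label{lem:horn}
Let $P$ and $Q$ be Horn programs with $\head(P)=\head(Q)$. Then $P\equiv_r Q$ iff
$\pend_P(Y)\subseteq\pend_Q(Y)$ for all $Y$ coherent in $P$, and
$\pend_Q(Y)\subseteq\pend_P(Y)$ for all $Y$ coherent in $Q$.
\end{lemma}

\begin{proof}
Necessity follows from Theorem~\ref{thm:sem}. For sufficiency, let $\sigma$ be a
derivation of a Horn program that enumerates $Y$. Appending an atom $a\notin Y$ gives a
derivation iff $a$ is not a head atom or is pending at $Y$. By induction on length, the
two inclusions show that $P$ and $Q$ have the same derivations. They then give equal
pending sets, so $\RR(P)=\RR(Q)$. \qed
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $T$ be a normal program, $o\in\mathcal L(T)$ and $t\notin\mathcal L(T)$. Then
$T\cup\{t\gets o.\}\equiv_r T\cup\{t\gets t.\}$ iff $o$ belongs to no coherent set of $T$.
\end{lemma}

\begin{proof}
Suppose that $o$ lies in a coherent set $Y$ of $T$. We may assume $t\notin Y$. Then $Y$ is
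coherent in both programs, and $t$ is pending at $Y$ only in the first.

Otherwise, note that each derivation of either program is a derivation of $T$. So it
avoids $o$, and hence $t$. The derivations of both programs are thus the derivations of
$T$ that avoid $t$, and the pending atoms are the same as in $T$. In both cases
Theorem~\ref{thm:sem} applies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:compl}]
Condition~1 of Theorem~\ref{thm:id} can be checked in logarithmic space. We turn to
$\equiv_r$ and put $L=\mathcal L(P)\cup\mathcal L(Q)$. Atoms outside $L$ can be deleted
from any sequence that witnesses $\RR(P)\neq\RR(Q)$, so we only consider subsets of $L$.

\smallskip\noindent\emph{Membership in coNP.}
Guess a sequence of distinct atoms of $L$. Check that it is a derivation of exactly one
program, or of both but with different pending atoms.

\smallskip\noindent\emph{Membership in NL for h-unique programs.}
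By (F1), a set $X$ fails to be viable iff one can reach from $X$ a cycle, or two atoms
$y,y'$ with $y'\in\nega(y)$. So each test in Definition~\ref{def:kernel}, and the type of
each atom, can be decided with an NL oracle. The two kernels can thus be compared literal
by literal in logarithmic space with such an oracle. Now apply Theorem~\ref{thm:kernel}.

\smallskip\noindent\emph{Membership in L for atomic programs with at most $m$ rules per
head.}
In an atomic program, all subsets of a coherent set are coherent and all its enumerations
are derivations. So $P\equiv_r Q$ iff $P\approx Q$. We claim that a failure of
$P\approx Q$ is witnessed by a set of at most $m+1$ atoms.

If $Y$ is coherent in $P$ but not in $Q$, there is an atom $a\in Y\cap\head(Q)$ such that
each rule of $Q$ for $a$ has a negative body atom in $Y$. Keep $a$ and one such atom per
rule. The resulting set is still coherent in $P$ but not in $Q$. If $Y$ is coherent in
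both and $a\in\pend_P(Y)\setminus\pend_Q(Y)$, keep one negative body atom in $Y$ from each
rule of $Q$ for $a$. At the resulting coherent set, $a$ is still pending in $P$ but not in
$Q$. The other cases are symmetric. All sets of at most $m+1$ atoms can be inspected in
logarithmic space.

\smallskip\noindent\emph{Membership in P for Horn programs with at most $m$ rules per
head.}
First compare the sets of head atoms, and then use Lemma~\ref{lem:horn}. Its first
inclusion fails iff there are an atom $a$, a set $X$ obtained by choosing one body atom
from each rule of $Q$ for $a$, and a set $Y\subseteq L\setminus(X\cup\{a\})$ that is
coherent in $P$ and in which some rule of $P$ for $a$ is applicable. There are
polynomially many pairs $(a,X)$.

For each pair, the subsets of $L\setminus(X\cup\{a\})$ coherent in $P$ have a greatest
element. It is obtained by forward chaining from $L\setminus(\head(P)\cup X\cup\{a\})$,
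using the rules of $P$ whose heads are outside $X\cup\{a\}$. Applicability of Horn rules
is monotone, so it suffices to test this set. The second inclusion is symmetric.

\smallskip\noindent\emph{NL-hardness for h-unique Horn programs.}
Given an acyclic digraph with distinct vertices $o$ and $u$, add an edge from $u$ to $o$.
Let $T$ contain one rule for each vertex, whose body consists of the successors of that
vertex. By (F1), $o$ lies in no coherent set iff a cycle is reachable from $o$. This holds
iff $u$ is reachable from $o$ in the original graph. Apply Lemma~\ref{lem:gadget}.

\smallskip\noindent\emph{P-hardness for Horn programs with two rules per head.}
Given a monotone circuit with output $o$, let $T$ contain $x\gets$ for each true input,
$x\gets x$ for each false input, $g\gets u,v$ for each gate $g=u\wedge v$, and both
$g\gets u$ and $g\gets v$ for each gate $g=u\vee v$. Every atom of $T$ is a head atom. So
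$o$ lies in a coherent set iff it lies in the least model of $T$, that is, iff the circuit
evaluates to true. Apply Lemma~\ref{lem:gadget} and closure of P under complement.

\smallskip
For the remaining bounds, let $\varphi$ be a formula with clauses
$\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$ for $j=1,\dots,q$, where $q\geq1$. We treat the
literals $x$ and $\bar x$ as atoms. Let $G$ consist of the rules $x\gets\naf\bar x$ and
$\bar x\gets\naf x$ for all variables $x$. In each case we construct two programs that are
equivalent iff $\varphi$ is unsatisfiable.

\smallskip\noindent\emph{coNP-hardness for normal programs with two rules per head.}
Let $T$ consist of $G$, the rule $o\gets c_1,\dots,c_q$ and, for each $j$, the rules
\[
d_j\gets\ell_{j1}.\qquad d_j\gets\ell_{j2}.\qquad c_j\gets d_j.\qquad c_j\gets\ell_{j3}.
\]
A coherent set containing $o$ contains a literal of every clause and no complementary
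pair. Conversely, the true literals of a satisfying assignment extend to a coherent set
containing $o$. Apply Lemma~\ref{lem:gadget}.

\smallskip\noindent\emph{coNP-hardness for atomic programs.}
Let $P=G\cup\{t\gets\naf t.\}$ and
\[
Q=G\cup\{t\gets\naf t,\naf\ell_{j1},\naf\ell_{j2},\naf\ell_{j3}.\mid 1\leq j\leq q\}.
\]
In both programs, the coherent sets are the finite sets containing neither $t$ nor a
complementary pair. At such a set $Y$, the atom $t$ is always pending in $P$. It is pending
in $Q$ iff $Y$ contains no literal of some clause. All other atoms behave identically in
the two programs. So $P\equiv_r Q$ iff $\varphi$ is unsatisfiable.

\smallskip\noindent\emph{coNP-hardness for Horn programs.}
Let $Q$ consist of the rules $c_j\gets\ell_{ji}$ for all $j$ and $i$, and $t\gets x,\bar x$
for all variables $x$. Let $P=Q\cup\{t\gets c_1,\dots,c_q.\}$. If $\varphi$ is satisfiable,
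the true literals of a satisfying assignment together with all $c_j$ form a coherent set at
which $t$ is pending in $P$ but not in $Q$. Suppose now that $\varphi$ is unsatisfiable. A
set that is coherent in either program and contains all $c_j$ contains a literal of every
clause, and hence a complementary pair. So the additional rule of $P$ never changes the
pending atoms at a coherent set, and $P\equiv_r Q$ by Lemma~\ref{lem:horn}.

\smallskip
The other entries of the table follow by inclusion between the classes. \qed
\end{proof}

\end{document}
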